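# A Square-Root Law for Follow-Up in Biobank Studies of Disease Incidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biobanks record diagnoses made before recruitment (prevalent cases) as well as diagnoses made during follow-up (incident cases). Recent estimators of cumulative incidence use both. We determine how much follow-up the prevalent cases can replace in the nonparametric illness-death model. With $n$ participants, mean follow-up $w$, and diagnosis dates known for $L$ years before recruitment, the minimax error for the cumulative incidence rate is of order $(nw_{\rm eff})^{-1/2}$, where
$$w_{\rm eff}=w+\min\{L,\ \sqrt w+n^{-1/3}\}.$$
For $w\ge n^{-2/3}$, information is thus proportional to $nw$ without the dates and to $n\sqrt w$ with them. We find the exact constant in the square-root regime and give an explicit estimator that attains it, with simultaneous confidence bands. The same law governs increments of the cumulative incidence function when a life table is available. Without a life table, the first-order error comes from mortality alone. We obtain the sharp bound in that case too; it involves the harmonic mean of the death hazards of the living.

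**Keywords:** illness-death model, left truncation, prevalent cases, short follow-up, local asymptotic minimaxity

## 1 Introduction

### 1.1 Setup and Related Works

This paper asks how precisely disease incidence can be estimated from a biobank that has followed its participants for only a short time. The framework is the illness-death model on the age scale. Let $T_1$ be the age at diagnosis, with $T_1=\infty$ if there is none, and let $T_2$ be the age at death. Participants are recruited at ages in $[R_L,R_U]$, and we fix ages $0\le R_L<a<\tau<R_U$. For $t\in[a,\tau]$ the targets are
$$A(t)=\int_a^t\iota(s)\,ds,\qquad G(t)=\Pr(T_1\le t\mid T_2>a).$$
Here $\iota(s)$ is the rate of first diagnoses per living person of age $s$. So $A$ is the cumulative incidence rate of registry statistics, and $G$ is the cumulative incidence function (CIF) given survival to age $a$.

The estimator of Aalen and Johansen (1978) with delayed entry discards the prevalent cases. Chang and Tzeng (2006), Vakulenko-Lagun et al. (2017) and Gorfine et al. (2025, hereafter GZS) use them by weighting, but give mass only to cases whose death is observed. This fails when follow-up is short relative to survival after diagnosis. Zucker and Gorfine (2026, hereafter ZG) remove the restriction by weighting every case with the help of a kernel estimate of post-diagnosis survival. They obtain substantially narrower confidence bands for UK Biobank cancers. Their work is our starting point.

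Recovering incidence from the onset ages of survivors is an older idea; see Keiding et al. (1989), Keiding (1991), Addona et al. (2009) and Carone et al. (2012). Wolfson et al. (2019) and Keret and Gorfine (2023) show gains from combining prevalent and incident cases in other problems. To our knowledge, the existing asymptotic theory holds the follow-up distribution fixed. It therefore describes the gain as a constant factor and does not say how precision depends on the length of follow-up. That is the central question for a newly recruited biobank, where $n$ is very large and $w$ is small.

The answer comes from a simple balance. Looking back $b$ years from recruitment supplies $nb$ person-years of diagnoses, with relative variance of order $1/(nb)$. If newly diagnosed patients die at rate $\mu$, a fraction of order $\mu b$ of these diagnoses is missing. That fraction must be estimated from deaths during follow-up, with variance of order $\mu b/(nw)$. The two terms balance at $b=\sqrt{w/\mu}$. We prove that this balance is the true limit for all estimators.

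Several ingredients are classical. The optimal weights solve the variational problem behind the steady-state filter of Kalman and Bucy (1961). At $w=0$, the problem resembles estimation of a monotone density at its endpoint (Woodroofe and Sun, 1993), where cube-root rates are familiar. Vardi (1989) combined complete and backward recurrence times in a stationary model. Our sample splitting follows Schick (1986).

### 1.2 Contributions

1. We determine the minimax rate for $A$ and for increments of $G$, uniformly in the sample size, the follow-up and the look-back period. The hazards need only be bounded (Theorem 1).
2. In the square-root regime we find the exact local minimax bound and an estimator that attains it as a process. Its efficiency relative to any estimator that ignores the prevalent dates tends to infinity (Theorem 2).
3. We find the sharp short-follow-up bound for the CIF when nothing is known about mortality (Theorem 3).

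## 2 CIF Estimators

### 2.1 Preliminaries

Let $\alpha(u)$ and $\beta(u)$ be the hazards of diagnosis and of death for a disease-free person of age $u$. Let $\mu(s,u)$ be the death hazard at age $u$ after diagnosis at age $s$. No Markov or semi-Markov structure is assumed. Put
$$p_0(u)=e^{-\int_0^u(\alpha+\beta)},\qquad Q(s,u)=e^{-\int_s^u\mu(s,v)dv},\qquad p(s,u)=p_0(s)\alpha(s)Q(s,u).$$
The survival function of $T_2$ is $S(u)=p_0(u)+\int_0^up(s,u)ds$, and $\iota=p_0\alpha/S$. Write $S(s,u)=S(u)/S(s)$. Then
$$G^+(t):=G(t)-G(a)=\int_a^tS(a,s)\,dA(s).$$
The arithmetic and harmonic means of the death hazard among those alive at age $u$ are given by
$$\lambda(u)=\frac{p_0(u)\beta(u)+\int_0^up(s,u)\mu(s,u)ds}{S(u)},\qquad \frac1{\lambda_H(u)}=\frac{p_0(u)/\beta(u)+\int_0^up(s,u)/\mu(s,u)\,ds}{S(u)}.$$
Let $\Lambda(s,u)=\int_s^u\lambda$.

The sampling model is that of ZG. A participant's recruitment age $R$ has density $f$. Given $R=r$, the life history has the population law conditioned on $T_2>r$. The follow-up time $W=wU$ is independent of both, with $EU=1$ and known $w\in[0,1]$. For each of $n$ independent participants we observe
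$$R,\qquad V=\min(T_2,R+W),\qquad \delta_1=\mathbf 1(T_1\le V),\qquad \delta_2=\mathbf 1(T_2=V).$$
We also observe $T_1$ if $\delta_1=1$ and $T_1>R-L$. ZG's setting is $L=\infty$. When $L=0$, prevalent cases are recognized but undated.

Let $y(u)=\Pr(R<u\le V)$. For $s<u$,
$$\begin{aligned}\Pr(T_1\in ds,\,R\in du)&=f(u)\,\frac{\iota(s)Q(s,u)}{S(s,u)}\,ds\,du,\\ \Pr(T_1\in ds,\,T_2\in du,\,\delta_2=1)&=y(u)\mu(s,u)\,\frac{\iota(s)Q(s,u)}{S(s,u)}\,ds\,du.\end{aligned}\tag{1}$$

Fix $M\ge\max\{2,\,R_U-R_L,\,(R_U-R_L)^{-1}\}$. We use two sets of assumptions.

**A1.** The hazards $\alpha,\beta,\mu$ take values in $[0,M]$, $1/M\le f\le M$ on $[R_L,R_U]$, and $0\le U\le M$. Call this class of laws $\mathcal P$.

**A2.** The law $P\in\mathcal P$ has hazards in $[2/M,M/2]$, and $f,\beta,\mu$ are continuous. Moreover $L=\infty$, $w=w_n\to0$ and $nw^{3/2}\to\infty$.

Under A2, let $\mathcal N(\varrho)$ be the set of laws in $\mathcal P$ that have the same $f$ and law of $U$ as $P$, and whose hazards are uniformly within $\varrho$ of those of $P$. A sequence $P_n$ *approaches* $P$ if $P_n\in\mathcal N(\varrho_n)$ for some $\varrho_n\to0$. We write $\|\cdot\|$ for the supremum norm on $[a,\tau]$ and $\mathbb B$ for standard Brownian motion.

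### 2.2 Estimation from Incident Cases

Let $Y(u)$ be the number of participants with $R<u\le V$. Let $N_1$ and $N_2$ count the diagnoses and deaths seen during follow-up. The Nelson–Aalen type estimators are
$$\widehat A^{\rm inc}(t)=\int_a^t\frac{dN_1}{Y},\qquad \widehat\Lambda(s,u)=\int_{(s,u]}\frac{dN_2}{Y}.$$
For small $w$, the martingale part of $\widehat A^{\rm inc}(t)$ has variance approximately $(nw)^{-1}\int_a^t\iota/f$.

### 2.3 The Estimators of GZS and ZG

Let $k$ be absolutely continuous with $k(0)=1$ and $k(\infty)=0$, and put $\kappa=-k'$. Differentiating $k(u-s)Q(s,u)$ in $u$ gives
$$\int_s^\infty\{\kappa(u-s)+k(u-s)\mu(s,u)\}\,Q(s,u)\,du=1.\tag{2}$$
So each diagnosis can be counted partly through a survivor found at recruitment and partly through a death seen during follow-up. GZS count deaths only, which corresponds to the limiting choice $k\equiv1$.

ZG instead chain the estimated post-diagnosis hazard from diagnosis up to $R_U$. The resulting term of their influence function ($U_{i5}$ in their proof) has a coefficient inversely proportional to the at-risk probability, over a range of durations that does not shrink with $w$. This term has variance of order $1/w$, as for incident cases alone. Our estimator lets the range shrink.

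### 2.4 The Proposed Estimator

Choose a bandwidth $b\le1$ with $nb\ge1$, and a function $\gamma$ with $1/M\le\gamma^2\le M$. With $d_1=\min(L,R_U-\tau)$, define
$$k_s(d)=\frac{\{e^{-\gamma(s)d/b}-e^{-\gamma(s)d_1/b}\}_+}{1-e^{-\gamma(s)d_1/b}},\qquad \kappa_s=-k_s'.$$
Consider
$$\xi=\mathbf 1(T_1<R)\,\kappa_{T_1}(R-T_1)\frac{S(T_1,R)}{f(R)}+\delta_1\delta_2\,k_{T_1}(T_2-T_1)\frac{S(T_1,T_2)}{y(T_2)}.\tag{3}$$
By (1) and (2), $E\{\xi\,\mathbf 1(a<T_1\le t)\}=A(t)$ exactly, for every $b$ and $\gamma$. The function $\mu$ does not appear in (3), and only dates within the look-back period are used.

To estimate the unknown quantities, split the sample into three blocks whose sizes differ by at most one. For a participant in one block, use a second block to choose $\gamma$ (Section 3). Use the third, the *training block*, of size $m$, as follows.

Divide $[a,R_U]$ into the smallest number of equal bins whose length $h$ is at most $b(nb)^{-2/3}$. Let $H_j$ be the number of training recruits in bin $j$. Computing $Y$ and $\widehat\Lambda$ from the training block, put
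$$\widehat f=\frac{H_j+1}{(m+1)h}\ \text{ on bin }j,\qquad \widehat y=\frac{Y+1}{m+1},\qquad \widehat S(s,u)=e^{-\widehat\Lambda(s,u)}.$$
Substitution in (3) gives $\widehat\xi_i$. If $w<n^{-2/3}$, we omit the second term of (3) and take $\widehat S\equiv1$. The estimator is
$$\widehat A(t)=\frac1n\sum_{i=1}^n\widehat\xi_i\,\mathbf 1(a<T_{1i}\le t).\tag{4}$$

**Theorem 1.** *Let $r(x)=\min(1,x^{-1/2})$. Uniformly in $n\ge3$, $w\in[0,1]$ and $L\in[0,\infty]$,*
$$\inf_{\widetilde A}\ \sup_{\mathcal P}\ E\|\widetilde A-A\|\asymp r(nw_{\rm eff}),\qquad w_{\rm eff}=w+\min\{L,\sqrt w+n^{-1/3}\},$$
*with constants depending only on $M,R_L,a,\tau,R_U$. This remains true if $S$, $f$ and the law of $U$ are known. The minimax risk for $G^+$ is of order $r(nw_{\rm eff})$ if $S$ is known, and of order $r(nw)$ if it is not.*

To state exact constants, consider losses $\mathcal L(x)=l(\sup_{t\in\mathcal T}|x(t)|)$, where $\mathcal T\subset[a,\tau]$ and $l\ge0$ is bounded, continuous and nondecreasing. Call a process $\mathbb L$ a *lower bound for $\theta$ at rate $c_n$* if every estimator sequence and every such loss satisfy
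$$\lim_{\varrho\downarrow0}\ \liminf_n\ \sup_{P'\in\mathcal N(\varrho)}E_{P'}\mathcal L\{c_n(\widetilde\theta_n-\theta(P'))\}\ \ge\ E\mathcal L(\mathbb L).$$
An estimator that converges weakly to $\mathbb L$ along every approaching sequence attains this bound.

**Theorem 2.** *Assume A2, take $b=\sqrt w$, and use $\widehat\gamma$ from Section 3. Define*
$$\sigma^2(t)=\int_a^t\frac{\iota(s)\sqrt{\mu(s,s)}}{f(s)}\,ds.$$

*(a) Along every sequence approaching $P$, $\ (n\sqrt w)^{1/2}(\widehat A-A)\Rightarrow\mathbb B\circ\sigma^2$ in the supremum norm.*

*(b) This limit is a lower bound for $A$ at rate $(n\sqrt w)^{1/2}$, even if $S$ is known.*

*(c) If $S$ is known, (a) and (b) hold for $G^+$, with estimator $\int_a^tS(a,s)\,d\widehat A(s)$ and limit $\int_a^tS(a,s)\,d\mathbb B(\sigma^2(s))$.*

Comparison with Section 2.2 shows that, to first order, the prevalent cases replace $w$ by $\sqrt{w/\mu(s,s)}$. This is the geometric mean of the follow-up time and the reciprocal of the death hazard at diagnosis.

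When $S$ is unknown, we use the full-sample $\widehat\Lambda$ and set
$$\widehat G(t)=\widehat G(a)+\int_a^te^{-\widehat\Lambda(a,s)}\,d\widehat A(s).\tag{5}$$
To define $\widehat G(a)$, let group 1 be those diagnosed by age $a$ and group 2 the rest, with Nelson–Aalen death estimators $\widehat\Lambda_1,\widehat\Lambda_2$. Put $\widehat G(a)=n_1/(n_1+n_2)$, where
$$n_l=\sum_{i\in\text{group }l}\mathbf 1(a<R_i\le a+b)\,e^{\widehat\Lambda_l(a,R_i)}.\tag{6}$$

For a positive function $\phi$, let $\mathbb L_\phi(t)=\int_a^t\mathbb B\big(\int_a^s\phi/f\big)\,dG(s)$. Its variance is
$$\int_a^t\{G(t)-G(u)\}^2\,\frac{\phi(u)}{f(u)}\,du.$$

**Theorem 3.** *Under the conditions of Theorem 2, with $S$ unknown:*

*(a) Along every approaching sequence, $\sqrt{nw}\,(\widehat G-G)\Rightarrow\mathbb L_\lambda$.*

*(b) The process $\mathbb L_{\lambda_H}$ is a lower bound for $G$ at rate $\sqrt{nw}$.*

*(c) This bound is sharp. The estimators $\widehat G^\Delta$ of Section S4 satisfy, along every approaching sequence,*
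$$\lim_{\Delta\downarrow0}\limsup_nE\,\mathcal L\{\sqrt{nw}\,(\widehat G^\Delta-G)\}=E\mathcal L(\mathbb L_{\lambda_H}).$$

Sampling error in the diagnoses has thus disappeared from the first-order limit. What remains is due to mortality and is quadratic in the CIF. Since $\lambda_H\le\lambda$, part (c) also shows that the prevalent histories improve the estimation of mortality itself.

## 3 Bandwidth Selection

For Theorem 1 we take $\gamma\equiv1$ and $b=\min\{L,\max(\sqrt w,n^{-1/3})\}$.

For Theorem 2 we take $b=\sqrt w$ and estimate $\gamma(s)=\sqrt{\mu(s,s)}$. Divide $[a,\tau]$ into $\lceil(nw)^{1/4}\rceil$ cells of equal length $\Delta_n$. For the cases diagnosed in a given cell, divide the number of observed deaths within $\Delta_n$ of diagnosis by the observed follow-up time at those durations, with $0/0=1$. Truncate this ratio to $[1/M,M]$ and let $\widehat\gamma$ be its square root.

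The choice is not delicate. With a fixed $\gamma$, the proof of Theorem 2 gives the same limit with $\sqrt{\mu(s,s)}$ replaced by $\frac12\{\gamma(s)+\mu(s,s)/\gamma(s)\}$. Misjudging the hazard by a factor of four raises the variance by 25%.

## 4 Pointwise Confidence Intervals and Simultaneous Confidence Band

Under A2, a consistent estimator of $\sigma^2(t)$ is
$$\widehat\sigma^2(t)=\frac{\sqrt w}{n}\sum_i\widehat\xi_i^{\,2}\,\mathbf 1(a<T_{1i}\le t);$$
see Section S3. This gives the usual normal intervals. If $z$ is a quantile of $\sup_{[0,1]}|\mathbb B|$, then
$$\widehat A(t)\pm z\,\widehat\sigma(\tau)\,(n\sqrt w)^{-1/2},\qquad a\le t\le\tau,$$
is an asymptotically exact simultaneous band at the corresponding level ($z\approx2.24$ for 95%). When $S$ is known, multiplying each $\widehat\xi_i$ by $S(a,T_{1i})$ gives a band for $G^+$.

## 5 Concluding Remarks

With dated prevalent cases, doubling the cohort is worth as much as quadrupling a short follow-up. Under a budget $n(c_0+c_1w)$, the information $n\sqrt w$ is largest when equal amounts are spent on recruitment and on follow-up. For the rate, dates older than about $\sqrt w+n^{-1/3}$ are not needed, and follow-up much shorter than $n^{-2/3}$ adds nothing.

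The results have limits. They concern ages strictly inside the recruitment window and, like those of ZG, assume no birth-cohort effects. The exact constants are limits as $w\to0$, and we have not studied their finite-sample accuracy. When $S$ is known, we determine the constant for $G-G(a)$, but for the prevalence $G(a)$ we show only an error of order $(n\sqrt w)^{-1/2}$.

---

# Supplementary Material

## S1 Preliminaries and Supporting Propositions

Write $\nu=nb$. The constants $c,C>0$ depend only on $M$, the four fixed ages, and any direction $g$ or partition under discussion.

For $u\in[a,R_U]$,
$$y(u)=\int_0^{u-R_L}f(u-x)\Pr(W\ge x)\,S(u-x,u)\,dx.$$
Hence $cw\le y\le Cw$ there, and the upper bound holds at all ages. Under A2, $y/w\to f$ uniformly on $[a,R_U]$, also along approaching sequences.

Whenever $d_1\ge cb$, which holds for the choices in Section 3,
$$k_s(d)+b\,\kappa_s(d)\le Ce^{-cd/b}.\tag{S.1}$$
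The same bound holds for the absolute derivatives of $k_s$ and $b\kappa_s$ with respect to $\gamma(s)$.

We use two standard lower-bound results.

**(T1) Le Cam's two-point bound.** If two laws satisfy $n\int(\sqrt{dP}-\sqrt{dP'})^2\le1/4$, every estimator has mean absolute error at least $|\theta(P)-\theta(P')|/4$ under one of them.

**(T2) The local asymptotic minimax theorem** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Let $g$ range over an inner product space, and let $P_{n,g}$ approach $P=P_{n,0}$. Suppose that:

- the $n$-sample log likelihood ratios are $\Gamma_{n,g}-\frac12\langle g,g\rangle+o_P(1)$, where $\Gamma_{n,g}$ converges in finite-dimensional distributions to a centered Gaussian process with covariance $\langle g,g'\rangle$;
- $c_n\{\theta(P_{n,g})-\theta(P)\}(t)\to\langle g,g_t\rangle$ uniformly in $t$, with $g_t$ in the completion and bounded in norm.

Then a continuous centered Gaussian process with covariance $\langle g_t,g_{t'}\rangle$ is a lower bound at rate $c_n$.

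For the training block, define
$$\eta=f/\widehat f-1,\qquad \zeta=y/\widehat y-1,\qquad Z=\widehat\Lambda-\Lambda,\qquad \bar\eta^2=\sup_uE\eta(u)^2.$$

**Proposition 1.** *Assume A1.*

*(a) If $\omega$ is the modulus of continuity of $f$, then $\bar\eta^2\le C\{\nu^{-1/3}+\omega(h)^2\}\le C$. For $\psi\ge0$ on $[a,R_U]$ with total variation ${\rm TV}(\psi)$,*
$$E\Big(\int\psi\eta\Big)^2\le C\Big\{\frac1n\int\psi^2+h^2\,{\rm TV}(\psi)^2+\nu^{-2}\Big(\int\psi\Big)^2\Big\}.$$

*(b) If $w>0$, then on $[a,R_U]$,*
$$E\zeta(u)^2\le\frac C{nw},\qquad E\Big(\int\psi\,dZ\Big)^2\le\frac C{nw}\int\psi^2,\qquad E\sup_{s\le u\le s'}Z(s,u)^2\le\frac{C(s'-s)}{nw}.$$

*Proof.* Let $H\sim{\rm Bin}(m,\pi)$, $x=(m+1)\pi$ and $X=x/(H+1)$. Shifting the binomial index gives
$$EX=1-(1-\pi)^{m+1},\qquad E\prod_{j=1}^i(H+j)^{-1}\le x^{-i}.$$
Also
$$\frac1{(H+1)^2}\le\frac1{(H+1)(H+2)}+\frac3{(H+1)(H+2)(H+3)}.$$
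Therefore $E(X-1)^2\le3/x+2e^{-x}\le4/x$. This gives the bound for $\zeta$.

On bin $j$ we have $1+\eta=(f/\bar f_j)X_j$, where $\bar f_j$ is the bin average of $f$, and the corresponding $x$ is at least $cnh\ge c\nu^{1/3}$. This bounds $\bar\eta$. Next,
$$\int\psi\eta=\int\psi\,(f/\bar f-1)+\sum_j\psi_j(X_j-1),\qquad\psi_j=\int_{\text{bin }j}\psi f/\bar f_j\ge0.$$
The function $f/\bar f-1$ is bounded and integrates to zero on each bin, so the first term is at most $Ch\,{\rm TV}(\psi)$ in absolute value. The sum has absolute mean at most $Ce^{-c\nu^{1/3}}\int\psi$. For $i\ne j$, $X_i$ is decreasing in $H_i$ and $E(X_j\mid H_i)$ is increasing in $H_i$, so ${\rm Cov}(X_i,X_j)\le0$. The variance of the sum is therefore at most $C\sum_j\psi_j^2/(nh)\le Cn^{-1}\int\psi^2$.

Finally, let $J=\mathbf 1(Y>0)$. Then $dZ=(J/Y)\,d\mathcal M-(1-J)\lambda\,du$, where $\mathcal M$ is the death martingale. Both $E(J/Y)$ and $\Pr(Y=0)$ are at most $C/(nw)$. The martingale isometry, Doob's inequality and the Cauchy–Schwarz inequality give the rest of (b). ∎

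**Proposition 2.** *For i.i.d. pairs $(g_i,T_i)$,*
$$E\sup_t\Big|\frac1n\sum_ig_i\mathbf 1(T_i\le t)-E\,g\mathbf 1(T\le t)\Big|\le4\,(Eg^2/n)^{1/2}.$$

*Proof.* Symmetrize, condition on the data, order the terms by $T_i$, and apply Doob's $L^2$ inequality. ∎

**Proposition 3.** *Assume A1, $w\ge n^{-2/3}$, $b^2\le w$, $\nu\ge1$ and $d_1\ge cb$, with $\gamma$ nonrandom. For an observation independent of the training block, write*
$$E(\widehat\xi;\,T_1\in ds\mid\text{training})=\iota(s)\{1+q(s)\}\,ds.$$
*Then*
$$E\{\widehat\xi^{\,2}\,\mathbf 1(a<T_1\le\tau)\}\le\frac Cb,\qquad E\Big\|\int_a^{\cdot}\iota q\Big\|\le C\nu^{-1/2}\{(b+\nu^{-1/3})^{1/4}+\bar\eta\}.$$

*Proof.* By (1), (S.1) and Proposition 1, the second moment is at most $C(1/b+b/w)\le C/b$.

Suppress the arguments $(s,u)$, and let integrals run over $u>s$. By (1),
$$1+q(s)=\int Qe^{-Z}\{\kappa(1+\eta)+k\mu(1+\zeta)\}\,du.$$
By (2), $q=q_1+q_2+q_3$, where
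$$q_1=\int Q\kappa\,\eta\,du,\qquad q_2=-\int Q(\kappa+k\mu)Z\,du=-\int kQ\,dZ,$$
$$q_3=\int Q\{(\kappa+k\mu)(e^{-Z}-1+Z)+\kappa(e^{-Z}-1)\eta+k\mu e^{-Z}\zeta\}\,du.$$
Since $Z\ge-C$, we have $|e^{-Z}-1|\le C|Z|$ and $|e^{-Z}-1+Z|\le CZ^2$. Proposition 1 and $w\ge b^2$ give
$$E|q_3(s)|\le C\Big\{\frac b{nw}+\bar\eta\Big(\frac b{nw}\Big)^{1/2}+\frac b{(nw)^{1/2}}\Big\}\le C\nu^{-1/2}\{\nu^{-1/2}+\bar\eta+b^{1/2}\}.$$

The weight $u\mapsto Q\kappa\mathbf 1(u>s)$ is nonincreasing after its jump at $s$. Its integral is at most 1, and both its total variation and the integral of its square are at most $C/b$. Since $h/b\le\nu^{-2/3}$, Proposition 1 gives
$$Eq_1(s)^2\le C/\nu,\qquad Eq_2(s)^2\le Cb/(nw)\le C/\nu.\tag{S.2}$$

Integration over $s$ improves these bounds. Let $B(t)=\int_a^t\iota\,(q_1+q_2)$. By Fubini's theorem, $B(t)=\int\psi_1\eta-\int\psi_2\,dZ$, where
$$0\le\psi_1\le C,\qquad {\rm TV}(\psi_1)\le C/b,\qquad 0\le\psi_2\le Cb.$$
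Hence $EB(t)^2\le C(n^{-1}+\nu^{-4/3})=C\nu^{-1}(b+\nu^{-1/3})$. Since $B(a)=0$, we have $\|B\|^2\le2(\int B^2\int B'^2)^{1/2}$. With (S.2), this gives
$$E\|B\|^2\le C\nu^{-1}(b+\nu^{-1/3})^{1/2}.$$
Adding the bound for $q_3$ completes the proof. ∎

The next proposition constructs the least favorable alternatives. They add diagnoses and then remove the extra cases by early death.

**Proposition 4.** *Let $P\in\mathcal P$ have hazards in $[2/M,M/2]$, and let $L=\infty$ and $w\le b^2\le1$. Let $g$ be bounded and vanish outside $(a,\tau]$. Take $k_s(d)=e^{-\gamma(s)d/b}$ and $\kappa_s=-k_s'$, and put*
$$\Psi_g=g(T_1)\Big\{\mathbf 1(T_1<R)\,k_{T_1}(R-T_1)+\delta_1\delta_2\frac{\kappa_{T_1}(T_2-T_1)}{\mu(T_1,T_2)}\Big\},$$
$$D_\epsilon(u)=1+\frac1{S(u)}\int_0^up(s,u)\{e^{\epsilon g(s)k_s(u-s)}-1\}\,ds.$$
*For $0<\epsilon\le cb$ there is $P_\epsilon\in\mathcal P$ with the same $S$, $f$ and law of $U$, and with hazards within $C\epsilon/b$ of those of $P$. Its incidence rate is $\iota_\epsilon=\iota e^{\epsilon g}/D_\epsilon$, where $D_\epsilon=1+O(\epsilon b)$. For one observation, $\log(dP_\epsilon/dP)=\epsilon\Psi_g+\mathcal E$, with*
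$$|\epsilon\Psi_g|+|\mathcal E|\le C\epsilon/b,\qquad E|\Psi_g|+E\Psi_g^2\le Cb,\qquad E\mathcal E^2\le C\epsilon^2b\,\{b+(\epsilon/b)^2\}.$$

*Proof.* Replace $p_0(u)$ by $p_0(u)/D_\epsilon(u)$, and replace $p(s,u)$ by $p(s,u)e^{\epsilon g(s)k_s(u-s)}/D_\epsilon(u)$. This preserves $S$. By (S.1), $D_\epsilon=1+O(\epsilon b)$. Differentiating the integral and using $\int\kappa_s(u-s)\,ds\le C$ shows that $\chi:=D_\epsilon'/D_\epsilon=O(\epsilon)$. The new functions correspond to the hazards
$$\alpha_\epsilon=\alpha e^{\epsilon g},\qquad\beta_\epsilon=\beta+\chi-(\alpha_\epsilon-\alpha),\qquad\mu_\epsilon(s,u)=\mu(s,u)+\epsilon g(s)\kappa_s(u-s)+\chi(u).$$
These are admissible when $\epsilon/b$ is small.

The history at recruitment contributes
$$\epsilon g(T_1)k_{T_1}(R-T_1)\mathbf 1(T_1<R)-\log D_\epsilon(R)$$
to the log likelihood ratio. Follow-up contributes the log hazard ratios at the observed transitions, minus the integral over $(R,V]$ of the change in total hazard. After removing $\epsilon\Psi_g$, we obtain
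$$|\mathcal E|\le C\big\{\epsilon b+\epsilon\,\mathbf 1(\text{a transition is observed})+\epsilon^2g(T_1)^2\delta_1\delta_2\,\kappa_{T_1}(T_2-T_1)^2+\epsilon w/b\big\}.$$
A transition is observed with probability $O(w)$. By (1),
$$E\mathcal E^2\le C\epsilon^2(b^2+w+\epsilon^2w/b^3+w^2/b^2),\qquad E|\Psi_g|\le C(b+w),\qquad E\Psi_g^2\le C(b+w/b).$$
Now use $w\le b^2$. ∎

**Proposition 5.** *Suppose that the one-observation log likelihood ratio is $\epsilon\Psi_g+\mathcal E$, where $\Psi_g$ is linear in $g$ and both terms tend to zero uniformly. Suppose also that*
$$nE\mathcal E^2\to0,\qquad n\epsilon^2(E\Psi_g)^2\to0,\qquad n\epsilon^2E\Psi_g^2\to\langle g,g\rangle.$$
*Then the likelihood condition of (T2) holds.*

*Proof.* Call the log likelihood ratio $\ell$. Since $Ee^\ell=1$ and $\ell\to0$ uniformly,
$$nE\ell=-\tfrac12\{1+o(1)\}\,nE\ell^2\to-\tfrac12\langle g,g\rangle.$$
The centered sum of the terms $\mathcal E$ is $o_P(1)$. Apply the Lindeberg theorem to $\Gamma_{n,g}=\epsilon\sum_i(\Psi_{g,i}-E\Psi_g)$. ∎

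## S2 Proof of Theorem 1

### Upper bounds

Suppose first that $L\le w$, so that $w_{\rm eff}\le2w$. If $nw<1$, use the estimator zero. Otherwise use $\widehat A^{\rm inc}$. Its compensator is $\int JY_0\alpha/Y$, where $Y_0$ counts the disease-free members of the risk set. By Doob's inequality, its martingale part has expected supremum at most $C(nw)^{-1/2}$. Given $Y$, the count $Y_0$ is binomial with success probability $p_0/S$. So $E|JY_0/Y-p_0/S|\le C(nw)^{-1/2}$, and the bound follows.

Suppose next that $L>w$, and take $b$ as in Section 3. Then $w\le b$ and $w_{\rm eff}\le3b$. If $\nu<1$, use the estimator zero. Otherwise use (4) and treat each block conditionally on its training block.

If $w\ge n^{-2/3}$, Proposition 2 bounds the centered average and Proposition 3 bounds the conditional bias. Both are at most $C\nu^{-1/2}$ in expected supremum norm.

If $w<n^{-2/3}$, the second moment of $\widehat\xi$ is again at most $C/b$. In this case
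$$q(s)-q_1(s)=\int Q\kappa(1+\eta)\{S(s,u)^{-1}-1\}\,du-\int Qk\mu\,du.$$
This has mean absolute value at most $Cb$, and $b\le\nu^{-1/2}$ because $b\le n^{-1/3}$. The bound for $q_1$ in (S.2) does not involve $w$. So the risk is again at most $C\nu^{-1/2}$.

Let $\widetilde A$ be the estimator just chosen. If $S$ is known, integration by parts shows that $\int S(a,s)\,d\widetilde A(s)$ estimates $G^+$ with error at most $2\|\widetilde A-A\|$. Replacing $S(a,s)$ by $e^{-\widehat\Lambda(a,s)}$ gives error at most $2\|\widetilde A-A\|+C\|Z(a,\cdot)\|$. By Proposition 1(b), this proves the bound $Cr(nw)$ for $nw\ge1$. For $nw<1$ that bound is trivial.

### Lower bounds

Let $P$ have $\alpha=\beta=\mu=1$, uniform $f$ and $U=1$. Let $b=\max(\sqrt w,n^{-1/3})$. Since $w_{\rm eff}\ge\min(b,w+L)$, it suffices to prove lower bounds $cr(nb)$ and $cr\{n(w+L)\}$. All log likelihood ratios below are bounded, so the squared Hellinger distance is at most a constant times their second moment.

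*The bound $cr(nb)$.* We may take $L=\infty$, since this only adds data. Apply Proposition 4 with $g=\mathbf 1_{(a,\tau]}$, $\gamma=1$ and $\epsilon=c(nb)^{-1/2}$. Here $\epsilon\le cb$ because $nb^3\ge1$. The squared Hellinger distance is at most $C\epsilon^2b$. Moreover,
$$D_\epsilon\le1+(e^\epsilon-1)(1-p_0/S),$$
so $\iota_\epsilon-\iota\ge c\epsilon$ on $(a,\tau]$. As $S$ is unchanged, both $A(\tau)$ and $G^+(\tau)$ increase by at least $c\epsilon$. Now apply (T1).

*The bound $cr\{n(w+L)\}$.* If $L>a/2$, this follows from the previous bound. Otherwise let $p_1=S-p_0$, and at ages in $(a,\tau]$ change the hazards to
$$\alpha=1+\epsilon,\qquad\beta=1-\epsilon,\qquad\mu=1+\epsilon\,p_0(u)/p_1(u).$$
The ratio $p_0/p_1$ is bounded at these ages. The equations $p_0'=-(\alpha+\beta)p_0$ and $p_1'=\alpha p_0-\mu p_1$ show that $p_0$, $p_1$ and $S$ are unchanged. The rate $\iota$ increases by at least $c\epsilon$ on $(a,\tau]$.

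For recruits younger than $a$, the baseline data are unchanged in law. For the others there are three possibilities:

- The recruit is disease-free. This probability is unchanged.
- The recruit is a dated case. This has probability $O(L)$, and the density changes by a factor $1+O(\epsilon)$.
- The recruit is an undated case. This probability is bounded below and changes by $O(\epsilon L)$.

Both laws are Markov, so follow-up depends on the baseline data only through age and disease status. Its contribution to the second moment is $O(\epsilon^2w)$. The squared Hellinger distance is therefore at most $C\epsilon^2(L+w)$. Apply (T1) with $\epsilon=cr\{n(w+L)\}$.

Both pairs of laws share $S$, $f$ and the law of $U$, so knowing these does not help.

*The bound $cr(nw)$ for unknown $S$.* Add $\epsilon$ to both death hazards at ages in $(a,\tau]$. This multiplies $p_0(u)$, $p(s,u)$ and $S(u)$ by a common factor, so it preserves $\iota$ and the law of the baseline data. The squared Hellinger distance is at most $C\epsilon^2w$, while $G^+(\tau)$ falls by at least $c\epsilon$. Apply (T1) with $\epsilon=cr(nw)$. ∎

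## S3 Proof of Theorem 2

Here $b^2=w$, $\nu\to\infty$, $nb^3\to\infty$ and $\bar\eta\to0$. In Steps 1–3 we work under a sequence $P_n$ approaching $P$. Let $\xi$ be (3) computed under $P_n$, with $\gamma(s)=\sqrt{\mu(s,s)}$ taken from $P$.

**Step 1: consistency of $\widehat\gamma$.** In each cell, the expected exposure and the expected number of deaths are both of order $nw\Delta_n^2\asymp(nw)^{1/2}\to\infty$. Each variance is at most a constant times the corresponding mean. The ratio of the means is a weighted average of the $P_n$-hazard over points within $O(\Delta_n)$ of $(s,s)$. Hence $\widehat\gamma(s)\to\gamma(s)$ in probability for each $s$. By bounded convergence, $\int_a^\tau E(\widehat\gamma-\gamma)^2\to0$.

**Step 2: linearization.** First replace the estimated $f,y,S$ by their true values, and then replace $\widehat\gamma$ by $\gamma$. Using (1), Proposition 1 and the derivative form of (S.1), we obtain
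$$bE\{(\widehat\xi-\xi)^2\mathbf 1(a<T_1\le\tau)\}\le C\Big\{\bar\eta^2+\frac1{nw}+\int_a^\tau E(\widehat\gamma-\gamma)^2\Big\}\to0.\tag{S.3}$$
Apply Proposition 2 to $\widehat\xi-\xi$ in each block, conditionally on the other two blocks. Apply Proposition 3 conditionally on $\widehat\gamma$, which is independent of the training block. Uniformly in $t$, this gives
$$\sqrt\nu\,\{\widehat A(t)-A(t)\}=\mathbb A_n(t)+o_P(1),\qquad \mathbb A_n(t)=\sqrt{b/n}\sum_i\{\xi_i\mathbf 1(a<T_{1i}\le t)-A(t)\}.$$

**Step 3: the limit.** We have $b\int\kappa_s^2\to\gamma(s)/2$ and $b^{-1}\int k_s^2\to1/\{2\gamma(s)\}$. Given the baseline data, death is observed with probability $O(w)$, so the product of the two terms of (3) has mean $O(1)$. By (1) and dominated convergence,
$$bE\{\xi^2\mathbf 1(a<T_1\le t)\}\to\int_a^t\frac{\iota(s)}{f(s)}\Big\{\frac{\gamma(s)}2+\frac{\mu(s,s)}{2\gamma(s)}\Big\}ds=\sigma^2(t).$$
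Since $bA(t)A(t')\to0$, the covariance of $\mathbb A_n$ tends to $\sigma^2(t\wedge t')$. On $\{a<T_1\le\tau\}$ we have $\xi\le C/b^2$, so each summand of $\mathbb A_n$ is $O\{(nb^3)^{-1/2}\}=o(1)$. The Lindeberg theorem gives finite-dimensional convergence.

For tightness, take adjacent intervals of lengths $x$ and $x'$. Let $\Xi$ and $\Xi'$ be the centered versions of $\xi$ restricted to $T_1$ in these intervals. The two events are disjoint, the uncentered means are $O(x)$ and $O(x')$, and the second moments are $O(x/b)$ and $O(x'/b)$. Thus $E\Xi^2\Xi'^2\le Cxx'/b$. The product of the two squared increments of $\mathbb A_n$ therefore has mean at most
$$(b/n)^2\{nE\Xi^2\Xi'^2+3n^2E\Xi^2\,E\Xi'^2\}\le C(x+x')^2.$$
By Billingsley (1999, Theorem 13.5), this moment bound and finite-dimensional convergence to a continuous process imply weak convergence in the Skorokhod space. Continuity of the limit gives convergence in the supremum norm. This proves (a).

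The variance of $(b/n)\sum_i\xi_i^2\mathbf 1(a<T_{1i}\le t)$ is at most $C/(nb^3)\to0$. Together with (S.3), this proves consistency of $\widehat\sigma^2$. The same argument applies with the bounded factor $S(a,T_1)$.

**Step 4: the lower bound.** Apply Proposition 4 with $\epsilon=\nu^{-1/2}$ and $\gamma=\sqrt{\mu(s,s)}$, for all bounded $g$ supported on $(a,\tau]$. Since $\epsilon/b=(nb^3)^{-1/2}\to0$, these laws approach $P$. Also
$$nE\mathcal E^2\le C\{b+(\epsilon/b)^2\}\to0,\qquad n\epsilon^2(E\Psi_g)^2\le Cb\to0.$$
The cross term in $E\Psi_g^2$ is $O(w)=o(b)$. By (1),
$$n\epsilon^2E\Psi_g^2\to\int_a^\tau g^2f\iota\Big\{\frac1{2\gamma}+\frac{\gamma}{2\mu(s,s)}\Big\}ds=\int_a^\tau\frac{g^2f\iota}{\gamma}=:\langle g,g\rangle.$$
So Proposition 5 applies. From the formula for $\iota_\epsilon$, uniformly in $t$,
$$\sqrt\nu\,\{A_\epsilon(t)-A(t)\}\to\int_a^tg\iota=\langle g,g_t\rangle,\qquad g_t=\mathbf 1_{(a,t]}\,\gamma/f.$$
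Since $\langle g_t,g_{t'}\rangle=\sigma^2(t\wedge t')$, (T2) proves (b). All these alternatives have the same $S$ as $P$.

For (c), convergence follows from (a) by integration by parts. The lower bound follows from the same alternatives, with $g_t$ multiplied by $S(a,\cdot)$. ∎

## S4 Proof of Theorem 3

Steps 1–3 are carried out along an approaching sequence.

**Step 1: group hazards and group shares.** Fix $u_*\in[a,\tau)$. Divide the people alive at $u_*$ into finitely many groups of positive probability, according to their histories up to $u_*$. For $u\ge u_*$, let $\lambda_l(u)$ be the death hazard of group $l$ and $\pi_l(u)$ its share among the living. Then
$$\pi_l(u')=\pi_l(u)\exp\{\Lambda(u,u')-\Lambda_l(u,u')\}.\tag{S.4}$$
The group's at-risk probability is $y\pi_l\asymp w$, so Proposition 1(b) holds for its Nelson–Aalen estimator $\widehat\Lambda_l$.

We use Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1). It states that orthogonal square-integrable martingales whose predictable variations converge to continuous nonrandom limits, and whose jumps satisfy the Lindeberg condition, converge to independent Gaussian martingales. Their optional variations have the same limits.

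Here $Y_l$ is binomial with mean of order $nw\to\infty$. So $nw\,\mathbf 1(Y_l>0)/Y_l\to1/(f\pi_l)$ in mean at each age, with bounded means. The event $Y_l<EY_l/2$ has probability at most $e^{-cnw}$. This verifies the Lindeberg condition and disposes of empty risk sets. Hence the processes $\sqrt{nw}\,(\widehat\Lambda_l-\Lambda_l)$ converge to independent Gaussian martingales with variances $\int\lambda_l/(f\pi_l)$.

For $u\in[u_*,\tau]$, define $n_l$ by (6) with $u$ in place of $a$, and put $\widehat\pi_l(u)=n_l/\sum_{l'}n_{l'}$. By Proposition 1(b), replacing $\widehat\Lambda_l$ by $\Lambda_l$ changes $n_l$ by a factor
$$1+O_P\{(b/nw)^{1/2}\}=1+O_P(\nu^{-1/2}).$$
After this replacement, $n_l/\nu$ has variance $O(1/\nu)$. By (S.4), its mean is
$$\pi_l(u)\,b^{-1}\int_u^{u+b}\frac{f(r)}{S(u,r)}\,dr.$$
The factor multiplying $\pi_l(u)$ is bounded below and does not depend on $l$. Therefore
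$$\widehat\pi_l(u)-\pi_l(u)=O_P(\nu^{-1/2})=o_P\{(nw)^{-1/2}\}.\tag{S.5}$$
In particular, $\widehat G(a)-G(a)$ is of this order.

**Step 2: expansion of the CIF estimator.** Let $\widetilde\Lambda$ be any estimator of $\Lambda(a,\cdot)$ with total variation $O_P(1)$ and uniform error $O_P\{(nw)^{-1/2}\}$. Use it in (5) to form $\widetilde G$. Integration by parts and Theorem 2 give $\int e^{-\widetilde\Lambda}\,d(\widehat A-A)=O_P(\nu^{-1/2})$. With (S.5) and a Taylor expansion, we obtain, uniformly in $t$,
$$\widetilde G(t)-G(t)=-\int_a^t\{\widetilde\Lambda(s)-\Lambda(a,s)\}\,dG(s)+o_P\{(nw)^{-1/2}\}.\tag{S.6}$$
Taking $\widetilde\Lambda=\widehat\Lambda(a,\cdot)$ and using Step 1 with a single group proves (a).

**Step 3: attaining the harmonic mean.** Choose a grid on $[0,\tau]$ of mesh at most $\Delta$, whose points from $a$ onward are $a=u_0<\dots<u_K=\tau$. For the interval $(u_{j-1},u_j]$, form one group from those disease-free at $u_{j-1}$. Group the others by the grid interval containing $T_1$.

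By (S.4), each group supplies an estimator of the same increment $\Lambda(u_{j-1},u_j)$. Combine them as
$$\Lambda_j^*=\sum_l\widehat c_{lj}\Big\{\widehat\Lambda_l(u_{j-1},u_j)+\log\frac{\widehat\pi_l(u_j)}{\widehat\pi_l(u_{j-1})}\Big\}.$$
The weights sum to one and are inversely proportional to $\int_{u_{j-1}}^{u_j}dN_{2l}/Y_l^2$. On the event that a quantity here is undefined, whose probability tends to zero, put $\Lambda_j^*=0$. Define
$$\widetilde\Lambda(s)=\sum_{i<j}\Lambda_i^*+\widehat\Lambda(u_{j-1},s),\qquad s\in[u_{j-1},u_j),$$
and $\widetilde\Lambda(\tau)=\sum_i\Lambda_i^*$. Let $\widehat G^\Delta$ be the resulting estimator $\widetilde G$.

The groups are refined from one interval to the next. All the group martingales are therefore orthogonal in the filtration that records entry, censoring, death and current group membership. By Step 1, the variables $\sqrt{nw}\,\{\Lambda_j^*-\Lambda(u_{j-1},u_j)\}$ converge to independent centered normal variables with variances
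$$v_j=\Big(\sum_lv_{lj}^{-1}\Big)^{-1},\qquad v_{lj}=\int_{u_{j-1}}^{u_j}\frac{\lambda_l}{f\pi_l}.$$

Now let $\Delta\to0$. On each interval, $f$ and $\pi_l$ are constant up to a factor $1+o(1)$. For a group of cases, $\lambda_l$ is within $o(1)$ of $\mu(s,u_j)$ for every diagnosis age $s$ in the group. For the disease-free group, it is within $o(1)$ of $\beta(u_j)$, because only a fraction $O(\Delta)$ of that group is diagnosed during the interval. These statements are uniform in $l$ and $j$. Hence $\sum_l\pi_l/\lambda_l=\{1+o(1)\}/\lambda_H$, and
$$v_j=\{1+o(1)\}\int_{u_{j-1}}^{u_j}\frac{\lambda_H}{f}.$$

By Proposition 1(b), the increments between grid points contribute at most $C\sqrt\Delta$ to the expected supremum of $\sqrt{nw}$ times the integral in (S.6). Letting $n\to\infty$ and then $\Delta\to0$ gives the limit $\mathbb L_{\lambda_H}$. This proves (c).

**Step 4: the lower bound.** Let $\epsilon=(nw)^{-1/2}$. For bounded $g$ supported on $(a,\tau]$, add $\epsilon g(u)$ to both $\beta(u)$ and $\mu(s,u)$. These laws approach $P$ and preserve $\iota$, $G(a)$ and the law of the baseline data.

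Let $\lambda^*$ be the participant's own death hazard just before $T_2$, that is, $\beta(T_2)$ or $\mu(T_1,T_2)$. The log likelihood ratio is $\epsilon\Psi_g+\mathcal E$, where
$$\Psi_g=\delta_2\,g(T_2)/\lambda^*,\qquad|\mathcal E|\le C(\epsilon^2\delta_2+\epsilon w).$$
Thus $nE\mathcal E^2\le C(\epsilon^2+w)\to0$ and $n\epsilon^2(E\Psi_g)^2\le Cw\to0$. Moreover,
$$n\epsilon^2E\Psi_g^2=\frac1w\int\frac{g^2y}{\lambda_H}\to\int\frac{g^2f}{\lambda_H}=:\langle g,g\rangle.$$
Finally, $S(a,s)$ is multiplied by $\exp(-\epsilon\int_a^sg)$. So, uniformly in $t$,
$$\sqrt{nw}\,\{G_\epsilon(t)-G(t)\}\to-\int_a^tg(u)\{G(t)-G(u)\}\,du=\langle g,g_t\rangle,$$
where $g_t=-\mathbf 1_{(a,t]}\{G(t)-G(\cdot)\}\lambda_H/f$. The covariance $\langle g_t,g_{t'}\rangle$ is that of $\mathbb L_{\lambda_H}$. Proposition 5 and (T2) prove (b). ∎
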